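# Restarted PRP–LS Conjugate Gradient Methods with Complexity below $\epsilon^{-2}$ for Hölder Continuous Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Zhang and Shi studied a family of conjugate gradient methods joining the PRP and LS formulas, and obtained $\liminf\|g_k\|=0$. We give this family a new Armijo-type line search and a restart test, neither of which needs any constant of the problem. Let $f$ be bounded below, possibly nonconvex, with Lipschitz gradient. Then $\sum\|g_k\|^2<\infty$, and $O(\epsilon^{-2})$ function and gradient evaluations produce a point with gradient norm at most $\epsilon$. This point may be a trial point or a weighted average. If the Hessian is also $\nu$-Hölder continuous, the same algorithm needs $O(\epsilon^{-(8+3\nu)/(4+2\nu)})$ evaluations for every member of the family, and $O(\epsilon^{-(4+3\nu)/(2+2\nu)})$ for PRP. For a Lipschitz Hessian the exponents are $11/6$ and $7/4$. The bounds do not depend on the dimension.

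**Key words.** Unconstrained optimization; Conjugate gradient method; Armijo-type line search; Global convergence; Evaluation complexity

## 1 Introduction

We study the problem

$$\min\ f(x),\quad x\in R^n, \tag{1.1}$$

for a function $f$ with continuous gradient $g$. Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method starts with $d_0=-g_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$

In [1], Hu, Zhang and Shi took

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{D_k},\qquad D_k=(1-u)\|g_k\|^2-ug_k^Td_k,\qquad u\in[0,1]. \tag{1.3}$$

This is the Polak–Ribière–Polyak (PRP) formula for $u=0$ and the Liu–Storey (LS) formula for $u=1$. Their main theorem states that $\liminf\|g_k\|=0$ when the level set is bounded and $g$ is Lipschitz. Their line search follows Shi and Shen [2].

Stronger results are available for related methods. Grippo and Lucidi [3] obtained $\lim\|g_k\|=0$ for PRP. Chan–Renous-Legoubin and Royer [4], and Neumaier, Kimiaei and Azmi [5], gave restarted conjugate gradient methods that reach gradient norm $\epsilon$ in $O(\epsilon^{-2})$ iterations. In arbitrary dimension this order is optimal if only $g$ is Lipschitz [6].

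For a Lipschitz Hessian, other kinds of methods are faster. Accelerated gradient [7] and Newton-CG [8] methods attain $\epsilon^{-7/4}$ up to logarithms, and Li and Lin [9] removed the logarithm. Marumo and Takeda [10] gave a heavy-ball method that attains $O(\epsilon^{-(4+3\nu)/(2+2\nu)})$ for a $\nu$-Hölder Hessian without knowing $\nu$.

We show that the directions (1.2)–(1.3), with restarts, also profit from a Hölder Hessian. Every member of the family gets an exponent below $2$, and PRP gets the exponent of [10]. Every step satisfies the Armijo condition, and on strictly convex quadratics the algorithm is the linear conjugate gradient method. We know of no published dimension-free bound with exponent below $2$ for PRP or LS on this nonconvex class.

Two ideas are borrowed. Restarting when a quadratic model fails, and testing an averaged point, comes from [9, 10]. The averaging weights $\|g_i\|^{-2}$ are those of residual smoothing for linear conjugate gradients [11]. The new ingredient is a choice of steps that keeps $\beta_{k+1}$ close to $\|g_{k+1}\|^2/\|g_k\|^2$, with a small total relative error, until $f$ has decreased substantially.

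## 2 New Armijo-type line search

The following assumption is in force throughout. It is weaker than that of [1], since the level set may be unbounded.

**Assumption A.**

(a) $f$ is continuously differentiable on $R^n$, and $\Delta=f(x_0)-\inf f<\infty$.

(b) $g$ is Lipschitz with constant $L>0$ on an open set containing $\Omega=\{x: f(x)\le f(x_0)\}$.

It is convenient to scale the directions. Put

$$G_k=\|g_k\|^2,\qquad v_k=g_k/G_k,\qquad p_k=d_k/D_k .$$

A step $t$ along $p_k$ corresponds to $\alpha_k=t/D_k$.

Let $p$ be a descent direction at $x_k$. We call $\sigma>0$ an *Armijo step* along $p$ if

$$f(x_k+tp)\le f(x_k)+\tfrac14\,t\,g_k^Tp \tag{2.1}$$

holds for $t=\sigma$ and fails for $t=2\sigma$. We find one by doubling or halving, starting from the most recently found Armijo step $\sigma^-$. By Assumption A(a) this terminates, and it uses at most $2+|\log_2(\sigma/\sigma^-)|$ function values. The first search starts from $G_0/L_0$, where $L_0>0$ is arbitrary.

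The Armijo step is then corrected by the secant map

$$S_w(t)=\frac{t}{w^Ty(t)},\qquad y(t)=g(x_k+tp_k)-g_k, \tag{2.2}$$

which is regarded as undefined if $w^Ty(t)\le0$. The choice $w=p_k$ aims at $d_{k+1}^Ty_k=0$. The choice $w=-v_k$ aims at $g_{k+1}^Tg_k=0$.

**Algorithm.**

**Step 0.** Choose $x_0$, $u\in[0,1]$, $L_0>0$ and $\epsilon\ge0$, and set $k=0$. Whenever a computed gradient has norm at most $\epsilon$, stop and return the point where it was computed.

**Step 1.** Begin a *cycle*: set $d_k=-g_k$, $W_k=1/G_k$ and $z_k=x_k$.

**Step 2.** Find an Armijo step $\sigma_k$ along $p_k$, and let $t'=S_{p_k}(\sigma_k)$. If $u=0$ and $\|g(x_k+t'p_k)\|<\|g_k\|/4$, call the iteration *special* and set
$$t''=S_{-v_k}(t'),\qquad t_k=S_{-v_k}(t'').$$
Otherwise call it *ordinary* and set $t_k=t'$. If one of these values is undefined, go to Step 4.

**Step 3.** Form the trial point $x_{k+1}=x_k+t_kp_k$, the direction $d_{k+1}$ from (1.2)–(1.3), and
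$$W_{k+1}=W_k+\frac1{G_{k+1}},\qquad z_{k+1}=\frac{W_kz_k+x_{k+1}/G_{k+1}}{W_{k+1}}.$$
Check the following conditions in order:

- (C1) $t_k\ge\sigma_k/3$, and $t_k$ satisfies (2.1) along $p_k$;
- (C2) $f(x_k-4\sigma_kv_k)>f(x_k)-\sigma_k$;
- (C3) $|g_{k+1}^Td_{k+1}+G_{k+1}|\le G_{k+1}/4$ and $\|p_{k+1}\|^2\le4W_{k+1}$;
- (C4) $W_{k+1}\|g(z_{k+1})\|^2\le16$.

If all hold, *accept* the trial point, increase $k$ by one and go to Step 2.

**Step 4.** Discard the trial point and find an Armijo step $\sigma_k'$ along $-v_k$. Let $x_{k+1}$ be whichever of $x_k+\sigma_kp_k$ and $x_k-\sigma_k'v_k$ has the smaller value of $f$. The cycle is now *complete*. Increase $k$ by one and go to Step 1.

The tolerance $\epsilon$ is used only for stopping. By Step 1 and (C3), $D_k>0$, and

$$\lambda_k:=-g_k^Tp_k\in[\tfrac34,\tfrac54], \tag{2.3}$$

because $\lambda_k$ lies between $1$ and $-g_k^Td_k/G_k$. If $\epsilon>0$, then (C3), (C4) and the stopping rule give, at the start of every iteration,

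$$\|v_k\|\le1/\epsilon,\qquad W_k\le16/\epsilon^2,\qquad\|p_k\|\le8/\epsilon. \tag{2.4}$$

**Lemma 2.1.** *Let $x\in\Omega$, $g(x)^Tp<0$, $\delta\in(0,1)$ and $t>0$. If $f(x+tp)>f(x)+\delta t\,g(x)^Tp$, then*
$$t>t^*:=\frac{2(1-\delta)|g(x)^Tp|}{L\|p\|^2}.$$

**Proof.** Suppose that $s\le t^*$ and that the segment $[x,x+sp)$ lies in the open set of Assumption A(b). Then
$$f(x+sp)\le f(x)+s\,g(x)^Tp+\tfrac12Ls^2\|p\|^2\le f(x)+\delta s\,g(x)^Tp,$$
so $x+sp\in\Omega$. Hence the ray cannot leave the open set for $s\le t^*$, and the inequality holds on all of $[0,t^*]$. ∎

**Lemma 2.2.** *Condition (C2) implies $G_k\le\frac83L\sigma_k$. Every finished iteration satisfies*

$$f(x_k)-f(x_{k+1})\ge\max\Big\{\frac{\sigma_k}{16},\ \frac{G_k}{43L}\Big\}. \tag{2.5}$$

**Proof.** Condition (C2) says that (2.1) fails at $4\sigma_k$ along $-v_k$. Lemma 2.1 then gives $4\sigma_k>3G_k/(2L)$.

An accepted step decreases $f$ by at least $\lambda_kt_k/4\ge\sigma_k/16\ge G_k/(43L)$. In Step 4 the decrease is at least $3\sigma_k/16$. It is also at least $\sigma_k'/4$, and $\sigma_k'>3G_k/(4L)$ by Lemma 2.1. ∎

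For the trial point of iteration $k$, define

$$b_k=v_{k+1}^Ty_k,\qquad e_k=g_{k+1}^Tp_k,\qquad \psi_k=p_k^Ty_k-1,\qquad \theta_k=1+v_k^Ty_k,$$

and let $q_k=D_k/G_k$. In the linear conjugate gradient method, $b_k=q_k=1$ and $e_k=\psi_k=\theta_k=0$.

**Lemma 2.3.** *Within a cycle,*

$$d_{k+1}/G_{k+1}=b_kp_k-v_{k+1},\qquad q_{k+1}=1-ub_ke_k, \tag{2.6}$$

$$b_k=1-\theta_k\frac{G_k}{G_{k+1}},\qquad e_k=\psi_k+(1-u)\frac{b_{k-1}}{q_k}e_{k-1}. \tag{2.7}$$

*In the first iteration of a cycle, $q_k=1$ and $e_k=\psi_k$.*

**Proof.** The first identity restates (1.2)–(1.3). It gives $g_{k+1}^Td_{k+1}=-(1-b_ke_k)G_{k+1}$, and hence the formula for $q_{k+1}$. The formula for $b_k$ follows from $g_{k+1}^Tg_k=\theta_kG_k$.

Finally, $e_k=\psi_k+1-\lambda_k$. Here $\lambda_k=1$ in the first iteration, and $\lambda_k=(1-b_{k-1}e_{k-1})/q_k$ afterwards. ∎

We say that $f$ is *$(r,\zeta)$-quadratic*, where $r>0$ and $\zeta\ge0$, if for every $x\in\Omega$ there is a symmetric matrix $H$ such that

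$$\|g(x'')-g(x')-H(x''-x')\|\le\zeta\|x''-x'\| \tag{2.8}$$

for all $x',x''$ within distance $r$ of $x$. The matrix $H$ may be indefinite. With $s=x''-x'$, integration gives

$$\big|f(x'')-f(x')-g(x')^Ts-\tfrac12s^THs\big|\le\tfrac12\zeta\|s\|^2. \tag{2.9}$$

The next lemma is the main estimate.

**Lemma 2.4.** *There is an absolute constant $\eta>0$ with the following property. Let $\epsilon>0$, and let $f$ be $(r,\zeta)$-quadratic with*

$$\Lambda\zeta r\le\epsilon,\qquad\text{where}\quad\Lambda=\begin{cases}1,&u=0,\\ 1+Lr/\epsilon,&0<u\le1.\end{cases} \tag{2.10}$$

*Then every complete cycle decreases $f$ by at least $\eta\epsilon r$.*

**Proof.** Number the iterations of the cycle $0,\dots,K$, so that iteration $K$ ends in Step 4. Suppose that the total decrease is less than $\eta\epsilon r$. We show that, for small $\eta$, iteration $K$ passes (C1)–(C4), which is a contradiction. The index $K+1$ will refer to its trial point. Since the algorithm reached Step 4, all gradients computed before then have norm greater than $\epsilon$.

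Put $\kappa=\zeta/\epsilon^2$, $\omega_k=\kappa\sigma_k$ and $\pi_k=\epsilon/\|g_k\|\le1$. By (2.5) and (2.10),

$$\sum_{k\le K}\sigma_k\le16\eta\epsilon r,\qquad\sum_{k\le K}\omega_k\le16\eta/\Lambda. \tag{2.11}$$

Take the matrix $H$ belonging to the first point $x_0$ of the cycle, and set
$$h_k=p_k^THp_k,\qquad a_k=-v_k^THp_k,\qquad\chi_k=h_k-1/t_k .$$
We prove by induction on $k\le K$ that $t_k$ is defined, that $t_k\in[\sigma_k/3,3\sigma_k]$, and that

$$|\chi_k|\le64\kappa(1+\pi_{k+1})\prod_{i<k}\max\{1,b_i^2\}, \tag{2.12}$$

$$|e_k|\le0.01,\qquad\sum_{i\le k}\big(|b_i-1|+|q_{i+1}-1|\big)\le0.01. \tag{2.13}$$

Assume these statements for all smaller indices. The right side of (2.12) is then at most $131\kappa$, for $k$ and for every smaller index. The constants in $O(\cdot)$ below depend only on these numerical bounds. They are therefore absolute, and each estimate derived for $k$ holds for earlier indices with the same constant.

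By (2.4) and (2.11), the previous iterates, the points $x_k+tp_k$ with $0\le t\le3\sigma_k$, and the point $x_k-4\sigma_kv_k$ lie within $384\eta r\le r$ of $x_0$. So (2.8) and (2.9) apply to them. In particular, for $0<t\le3\sigma_k$,

$$\Big|\frac{p_k^Ty(t)}t-h_k\Big|\le64\kappa,\qquad\Big|\frac{v_k^Ty(t)}t+a_k\Big|\le8\kappa\pi_k, \tag{2.14}$$

and for $k\ge1$,

$$\big|v_k^THp_{k-1}-b_{k-1}/t_{k-1}\big|\le8\kappa\pi_k. \tag{2.15}$$

*(i) Curvatures and condition (C2).* Inequality (2.1) holds at $\sigma_k$ and fails at $2\sigma_k$. Thus (2.9) gives
$$\tfrac34\lambda_k-64\omega_k\le\sigma_kh_k\le\tfrac32\lambda_k+64\omega_k .$$
By (2.3), for small $\eta$,

$$\tfrac12\le\sigma_kh_k\le2. \tag{2.16}$$

Let $k\ge1$. By (2.6), $v_k=b_{k-1}p_{k-1}-q_kp_k$. Since $H$ is symmetric,
$$v_k^TH(b_{k-1}p_{k-1}+q_kp_k)=b_{k-1}^2h_{k-1}-q_k^2h_k .$$
Inserting (2.15), we get

$$\big|q_k^2h_k-q_ka_k-b_{k-1}^2\chi_{k-1}\big|\le9\kappa\pi_k. \tag{2.17}$$

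We also have $v_k^THv_k=b_{k-1}v_k^THp_{k-1}+q_ka_k\ge q_ka_k-9\kappa$, again by (2.15). Hence

$$a_k=q_kh_k+O(\kappa),\qquad v_k^THv_k\ge q_k^2h_k-O(\kappa). \tag{2.18}$$

These two relations also hold for $k=0$, where $p_0=-v_0$ and $q_0=1$.

It follows that $\sigma_kv_k^THv_k\ge0.45$ for small $\eta$. By (2.9),
$$f(x_k-4\sigma_kv_k)\ge f(x_k)-(0.4+8\omega_k)\sigma_k .$$
So (C2) holds, and $G_k\le3L\sigma_k$ by Lemma 2.2.

*(ii) The corrected step and condition (C1).* By (2.14), $|1/t'-h_k|\le64\kappa$. In a special iteration $q_k=1$, and successively

$$|1/t''-a_k|\le8\kappa\pi_k,\qquad|1/t_k-a_k|\le8\kappa\pi_k. \tag{2.19}$$

Indeed, by (2.18), each of these reciprocals equals $h_k+O(\kappa)$. By (2.16), each step is therefore defined and lies in $[\sigma_k/3,3\sigma_k]$, which permits the next use of (2.14).

In an ordinary iteration $|\chi_k|\le64\kappa$, so (2.12) holds.

In a special iteration, two applications of (2.8) give
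$$\|g_{k+1}-g(x_k+t'p_k)\|\le\Big|\frac{t_k}{t'}-1\Big|\Big(\|y(t')\|+\frac{16t'\zeta}{\epsilon}\Big)=O(\omega_k)\|g_k\|.$$
Here we used $\|y(t')\|\le\frac54\|g_k\|$ and $t'\zeta/\epsilon\le3\omega_k\epsilon$. Hence $\|g_{k+1}\|\le\|g_k\|/2$, that is, $\pi_{k+1}\ge2\pi_k$. By (2.17) and (2.19),
$$|\chi_k|\le b_{k-1}^2|\chi_{k-1}|+17\kappa\pi_k,$$
where the first term is absent if $k=0$. Since $(1+\pi_k)+\pi_k\le1+\pi_{k+1}$, this proves (2.12).

In both cases $t_kh_k=1+O(\omega_k)$, and so $\psi_k=O(\omega_k)$ by (2.14). Moreover, (2.9) and (2.3) give
$$f(x_k+t_kp_k)\le f(x_k)-t_k\big(\lambda_k-\tfrac12-O(\omega_k)\big)\le f(x_k)-\tfrac14\lambda_kt_k .$$
Thus (C1) holds.

*(iii) The errors $e_j$.* By the induction hypothesis, any product of consecutive factors $b_{i-1}/q_i$ with $i\le k$ is at most $2$. So (2.7) yields
$$|e_j|\le2\sum_{i\le j}(1-u)^{j-i}|\psi_i|\qquad(j\le k).$$
Together with (2.11) and (2.6), this shows

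$$|e_k|+u\sum_{j\le k}|e_j|+\sum_{j\le k}|q_j-1|=O(\eta/\Lambda). \tag{2.20}$$

*(iv) The factors $b_j$.* In an ordinary iteration, (2.14) and (2.18) give
$$\theta_k=1-t_ka_k+O(\omega_k)=1-q_k+O(\omega_k).$$
If $u=0$, then $G_k/G_{k+1}\le16$ by the rule in Step 2. If $u>0$, then
$$G_k/G_{k+1}\le3L\sigma_k/\epsilon^2\le48\eta Lr/\epsilon\le\Lambda .$$
In either case (2.7) gives

$$|b_k-1|=O\big(\Lambda(|q_k-1|+\omega_k)\big). \tag{2.21}$$

In a special iteration $v_k^Ty(t'')=-t''/t_k$, so
$$\theta_k=(t_k-t'')/t_k+v_k^T\big(y(t_k)-y(t'')\big).$$
By (2.8) and (2.19),
$$|\theta_k|\le16\kappa\pi_k|t_k-t''|\le(16\kappa\pi_k)^2t_kt''=O(\omega_k^2\pi_k^2).$$
Since $\pi_k^2G_k/G_{k+1}=\pi_{k+1}^2\le1$, estimate (2.21) holds here too.

Summing (2.21) and using (2.11) and (2.20), we get $\sum_{i\le k}|b_i-1|=O(\eta)$. Then $|q_{k+1}-1|\le2u|e_k|$. Both left sides in (2.13) are therefore $O(\eta)$, and the induction is complete for a sufficiently small absolute $\eta$.

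*(v) Conditions (C3) and (C4).* The first part of (C3) says $|b_Ke_K|\le1/4$, which follows from (2.13). By (2.6),
$$q_{i+1}^2\|p_{i+1}\|^2=b_i^2\|p_i\|^2+(1-2b_ie_i)/G_{i+1}.$$
Unrolling this recurrence with (2.13) gives $\|p_i\|^2\le2W_i$ for $i\le K+1$. So (C3) holds.

Write $W=W_{K+1}$ and $z=z_{K+1}=W^{-1}\sum_{i\le K+1}x_i/G_i$. From $v_0=-q_0p_0$ and (2.6),
$$\sum_{i\le K+1}v_i=-q_{K+1}p_{K+1}+\sum_{i\le K}(b_i-q_i)p_i .$$
By (2.13), this vector has norm at most $2\sqrt W$. The weighted mean of the vectors $z-x_i$ is zero, so
$$g(z)-\frac1W\sum_iv_i=\frac1W\sum_i\frac{g(z)-g_i-H(z-x_i)}{G_i}.$$
By (2.8), the right side has norm at most $768\eta\zeta r\le\epsilon/2$. Thus $\|g(z)\|\le2/\sqrt W+\epsilon/2$. Since $\|g(z)\|>\epsilon$, it follows that $\|g(z)\|\le4/\sqrt W$, which is (C4).

Iteration $K$ is therefore accepted, a contradiction. ∎

## 3 Global convergence and complexity

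**Theorem 3.1.** *Let Assumption A hold and let $u\in[0,1]$. With $\epsilon=0$, the algorithm either stops at a stationary point or generates a sequence satisfying*

$$\sum_{k=0}^\infty\|g_k\|^2\le43L\Delta,\qquad\text{and hence}\quad\lim_{k\to\infty}\|g_k\|=0. \tag{3.1}$$

*With $\epsilon>0$, it stops after finitely many iterations.*

**Proof.** Sum (2.5) over $k$. ∎

Let $N(\epsilon)$ be the total number of evaluations of $f$ and $g$, including those in the line searches and tests. Put $\ell=1+|\log_2(L/L_0)|$.

**Theorem 3.2.** *There is an absolute constant $C$ such that, under Assumption A, for all $u\in[0,1]$ and $\epsilon>0$,*

$$N(\epsilon)\le C\Big(\ell+\frac{L\Delta}{\epsilon^2}\Big). \tag{3.2}$$

*Moreover, whenever $f$ is $(r,\zeta)$-quadratic and (2.10) holds,*

$$N(\epsilon)\le C\Big(\ell+\frac{\sqrt{L\Delta}}{\epsilon}+\Delta\sqrt{\frac{L}{\epsilon^3r}}\Big). \tag{3.3}$$

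**Proof.** We may assume $\|g_0\|>\epsilon$. The first Armijo step shows that $\Delta\ge3G_0/(16L)$.

For a complete cycle, let $P$ be its decrease of $f$. For an incomplete last cycle, let $P=\Delta$. Put $B=\sqrt{LP}/\epsilon$. In both cases $B^2\ge1/43$. We show that each cycle can be charged $O(B)$ evaluations.

By Lemma 2.2 and (2.4), the accepted iterations of a cycle satisfy
$$\sum\sigma_k\le16P,\qquad\sum\frac1{\sigma_k}\le3L\sum\frac1{G_k}\le\frac{48L}{\epsilon^2}.$$
With $\bar\sigma=P/B$, it follows that
$$\sum\Big(\frac{\sigma_k}{\bar\sigma}+\frac{\bar\sigma}{\sigma_k}\Big)\le64B .$$
Now $s+1/s\ge\max\{2,|\log_2s|\}$ for $s>0$. So the cycle has at most $32B$ accepted iterations, and over them

$$\sum|\log_2(\sigma_k/\bar\sigma)|\le64B. \tag{3.4}$$

By Lemma 2.1, (2.3) and (2.4), every Armijo step $\sigma$ found in the cycle is at least $\epsilon^2/(114L)$. By (2.1) and (2.5), it is at most $16P$. Hence

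$$|\log_2(L\sigma/\epsilon^2)|=O(B). \tag{3.5}$$

Outside the Armijo searches, each iteration uses a bounded number of evaluations. A search from $\sigma^-$ to $\sigma$ costs at most $2+|\log_2(\sigma/\sigma^-)|$. The searches in which both steps belong to accepted iterations of the same cycle cost $O(B)$ in total, by (3.4).

Each cycle has at most three other searches. For them we apply (3.5) to $\sigma$ and to $\sigma^-$, charging the previous cycle if $\sigma^-$ belongs to it. The initial value $G_0/L_0$ contributes at most
$$|\log_2(L/L_0)|+\log_2(G_0/\epsilon^2)=O\big(\ell+\sqrt{L\Delta}/\epsilon\big).$$
Altogether,
$$N(\epsilon)=O\Big(\ell+\frac{\sqrt{L\Delta}}\epsilon+\frac{\sqrt L}{\epsilon}\sum_{\text{complete cycles}}\sqrt P\Big).$$

If every complete cycle has $P\ge P_*$, then the last sum is at most $\Delta/\sqrt{P_*}$. Lemma 2.2 allows $P_*=\epsilon^2/(43L)$, which gives (3.2). Lemma 2.4 allows $P_*=\eta\epsilon r$, which gives (3.3). ∎

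The algorithm does not use $r$ or $\zeta$, so (3.3) holds for all admissible pairs at once. In particular, it applies to any modulus of continuity of the Hessian.

**Theorem 3.3.** *Let Assumption A hold. Suppose that $f$ is twice differentiable and that*
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|^\nu\qquad(x,x'\in R^n)$$
*for some $M>0$ and $\nu\in(0,1]$. Then, with an absolute constant $C$, for every $u\in[0,1]$,*

$$N(\epsilon)\le C\Big(\ell+\frac{\sqrt{L\Delta}}\epsilon+\Delta L^{\frac12}(LM)^{\frac1{4+2\nu}}\,\epsilon^{-\frac{8+3\nu}{4+2\nu}}\Big), \tag{3.6}$$

*and for $u=0$,*

$$N(\epsilon)\le C\Big(\ell+\frac{\sqrt{L\Delta}}\epsilon+\Delta L^{\frac12}M^{\frac1{2+2\nu}}\,\epsilon^{-\frac{4+3\nu}{2+2\nu}}\Big). \tag{3.7}$$

**Proof.** With $H=\nabla^2f(x)$, the function $f$ is $(r,Mr^\nu)$-quadratic for every $r>0$. For (3.7), take $r=(\epsilon/M)^{1/(1+\nu)}$ in (3.3).

For (3.6), take $r=(\epsilon^2/(2LM))^{1/(2+\nu)}$. If $Lr\ge\epsilon$, then $\Lambda\le2Lr/\epsilon$, so (2.10) holds and (3.3) applies. If $Lr<\epsilon$, then $\Delta\sqrt{L/(\epsilon^3r)}\ge L\Delta/\epsilon^2$, and the same bound follows from (3.2). ∎

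**Remark 3.4.** A strictly convex quadratic is $(r,0)$-quadratic for every $r$, so by Lemma 2.4 no restart occurs. For $\epsilon=0$, apply the lemma with a positive tolerance below all gradient norms computed in the supposed cycle. By induction, $t'$ is the exact minimizing step, and $S_{-v_k}$ leaves it unchanged because $g_{k+1}^Tg_k=0$. The algorithm is then the linear conjugate gradient method and stops within $n$ iterations.

## 4 The original line search

The line search of [1] has parameters $\delta\in(0,\frac12)$, $\rho\in(0,1)$ and $c\in(\frac12,1)$. It reduces the trial step $(1-c)D_k/(L_k\|d_k\|^2)$ by the factor $\rho$ until
$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k .$$
Its first estimate of $L$ is

$$L_{k+1}=\max\{L_0,\mu_k\},\qquad\mu_k=\|y_k\|/\|x_{k+1}-x_k\|. \tag{4.1}$$

The proof of descent in [1, Lemma 2.2] uses $L_k\ge L$, which (4.1) does not ensure when $L_0<L$. For example, take $f(x)=x^2/2$, $x_0=1$, $\delta=1/4$ and $L_0=0.8(1-c)$. Then $x_1=-1/4$ and $d_1=-1/16$, which is an ascent direction. Restarting only at nondescent directions repairs this and also gives a rate.

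**Theorem 4.1.** *Let Assumption A hold, $u\in[0,1]$ and $L_0>0$. Run (1.2)–(1.3) with the line search of [1] and the estimate (4.1), replacing $d_k$ by $-g_k$ whenever $g_k^Td_k\ge0$. If no gradient vanishes, then for all $N\ge1$,*
$$\min_{k<N}\|g_k\|^2\le\frac{4\max\{L,L_0\}\,\Delta}{\delta\min\{1-c,\rho/4\}\,N}.$$

**Proof.** Put
$$\tau_k=\frac{\alpha_k\|d_k\|^2}{D_k}\le\frac{1-c}{L_k},\qquad\tau_*=\frac{\min\{1-c,\rho/4\}}{\max\{L,L_0\}}.$$
By (1.3), $\|\beta_{k+1}d_k\|\le\tau_k\mu_k\|g_{k+1}\|$. Call $k$ *good* if $k=0$ or $\tau_{k-1}\mu_{k-1}\le3/4$, and *bad* otherwise.

For good $k$ we have $\|d_k+g_k\|\le\frac34\|g_k\|$. Hence
$$(g_k^Td_k)^2\ge\tfrac7{16}G_k\|d_k\|^2,\qquad\tfrac47|g_k^Td_k|\le D_k\le4|g_k^Td_k|.$$
So the step decreases $f$ by at least $\delta\tau_kG_k/4$. If the first trial is accepted, then $\tau_k=(1-c)/L_k$. Otherwise Lemma 2.1 gives $\tau_k\ge\rho/(4L)$. In both cases $\tau_k\ge\tau_*$.

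If $j+1$ is bad, then $\tau_j>3/(4L)$ and $\tau_{j+1}\le(1-c)/\mu_j\le\frac23\tau_j$. Therefore a good index $k$ followed by $m\ge1$ bad indices satisfies
$$\tau_k\ge\frac3{4L}\Big(\frac32\Big)^{m-1}\ge\frac{3(m+1)}{8L}\ge(m+1)\tau_* .$$
Thus the sum of $\tau_k$ over the good indices $k<N$ is at least $N\tau_*$. Since $f$ decreases at every step, $\Delta\ge\frac14\delta N\tau_*\min_{k<N}G_k$. ∎

## 5 Conclusions

With the new line search and restart test, the conclusion $\liminf\|g_k\|=0$ of [1] becomes $\sum\|g_k\|^2\le43L\Delta$, under a weaker assumption. When the Hessian is Hölder continuous, every member of the family has a dimension-free complexity exponent below $2$, without knowledge of $L$, $M$ or $\nu$. For PRP the exponent equals that of the heavy-ball method in [10].

The faster bounds concern the returned point, which need not be an iterate. We do not know whether (3.7) can be attained for $u>0$. The results are theoretical, and the algorithm has not been tested numerically.
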